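# The Largest Topological Entropy of a Single Piecewise Linear Neuron with Delayed Self-Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time neuron with a saturating piecewise linear activation function is silent, graded or saturated at each step, so its topological entropy is at most $\log 3$. We show that one such neuron, driven by a weighted sum of its own last $\tau$ outputs, can come arbitrarily close to this bound but cannot reach it. As $\tau\to\infty$, the smallest possible deficit is $\exp(-\Theta(\sqrt\tau))$. If the total absolute weight is limited to $W\ge\tau$, it is $\exp(-\Theta(\min(\sqrt\tau,\log W)))$. These rates are attained by a purely inhibitory neuron under a constant stimulus, and also by a neuron with zero threshold and weights of both signs. In contrast, a network of such neurons without delays has entropy at most $\frac32\log 2<\log 3$ per neuron. The results count all orbits and make no claim about attractors.

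## 1. Introduction

Irregular activity in neural models is usually attributed to the interaction of several cells. A neuron with a monotone activation function, responding only to its previous output, settles to a fixed point or a 2-cycle. Sinha [1] showed that one excitatory and one inhibitory piecewise linear neuron can together produce a tent map, with entropy up to $\log 2$. In setting up that model he remarked, without pursuing it, that a neuron depending on several of its past states might behave in new ways. We ask how much chaos such a neuron can produce on its own.

Neurons with memory go back to Caianiello [2], whose threshold unit has finitely many states when the memory is finite. For a continuous monotone activation, Kanter et al. [3] found quasi-periodic sequences, and the simulations of Priel and Kanter [4] found only fragile chaotic attractors. Ferretti Manffra, Kantz and Just [5] argued that the topological entropy of a delayed map stays bounded as the delay grows. A single neuron can also imitate a whole network, using either time-modulated weights [6] or, as Magen, Joshi and Vardi [7] recently showed, constant ones. The latter simulation spends $O(s^2)$ steps on a circuit of $s$ gates and is silent at all but $s$ of them. None of these works determines the largest entropy available to the neuron, and we know of no other that does.

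We find that the supremum is exactly $\log 3$, and we determine the memory and the synaptic strength needed to approach it. To come within a small $\varepsilon$ of it, of order $\log^2(1/\varepsilon)$ delays are necessary and sufficient.

Section 2 gives the model and the main theorem. Section 3 constructs neurons with nearly maximal entropy, and Section 4 shows that no choice of weights does essentially better. Section 5 compares the single neuron with large networks. Some remaining questions are collected in Section 6.

## 2. Piecewise Linear Neuron with Delays

Let $F(Z)=\min(1,\max(0,Z))$. The mean firing rate $X_t$ obeys
$$X_t=F\Big(\sum_{j=1}^{\tau}w_jX_{t-j}-\vartheta\Big),$$
where $\vartheta$ is the threshold and the gain has been absorbed into the parameters. A negative threshold amounts to a constant excitatory stimulus. With $x_t=2X_t-1$ and $\sigma(z)=\min(1,\max(-1,z))$, the dynamics becomes
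$$x_t=\sigma(z_t),\qquad z_t=\sum_{j=1}^{\tau}w_jx_{t-j}+b,\qquad b=\sum_j w_j-1-2\vartheta. \tag{1}$$

This defines a continuous map of $[-1,1]^\tau$. Its *topological entropy* $h$ is the exponential growth rate of the largest number of orbit segments $(x_{1-\tau},\dots,x_N)$ at mutual sup-distance at least $\rho$, in the limit $\rho\to0$. Let $H(\tau,W)$ be the supremum of $h$ over all thresholds and all weights with $\sum|w_j|\le W$.

**Theorem.** *There are constants $c,C,\tau_0>0$ such that, for $\tau_0\le\tau\le W\le\infty$ and $\Lambda=\min(\sqrt\tau,\log W)$,*
$$e^{-C\Lambda}\ \le\ \log 3-H(\tau,W)\ \le\ e^{-c\Lambda}. \tag{2}$$
*The same bounds hold if the supremum is restricted either to neurons with all $w_j\le0$, or to neurons with $\vartheta=0$.*

Appending zero weights does not change $h$. Hence $H(\tau,\infty)$ is nondecreasing, and the theorem shows that it tends to $\log3$ without reaching it.

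The *word* $\omega_1\dots\omega_N$ of an orbit segment is defined by $\omega_t=x_t$ if $x_t=\pm1$, and $\omega_t=0$ otherwise. Let $\mathcal L_N$ be the set of words that occur. We need the following standard estimate.

**Lemma 1.** *For every $N$, $h\le N^{-1}\log|\mathcal L_N|$.*

*Proof.* Segments with a given word lie in an affine space of dimension at most $\tau$ and form a set of diameter at most 2. By comparing volumes, at most $(1+4/\rho)^\tau$ of them are $\rho$-separated, whatever their length. Also $|\mathcal L_{N+N'}|\le|\mathcal L_N||\mathcal L_{N'}|$. ∎

Below, $\zeta=e^{i\theta}$, and the unit circle has total measure 1. A bounded function $f=\sum f_j\zeta^j$ acts on $\ell^2(\mathbb Z)$ by $(fx)_t=\sum_j f_jx_{t-j}$, with operator norm $\sup|f|$. We take $\tau$ large, and $O(\cdot)$ and $o(\cdot)$ are uniform in all other parameters. The Chebyshev polynomial of degree $d$ is denoted by $T_d$. Writing $\sec u=\cosh s$, so that $s\le\sinh s=\tan u$, gives
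$$T_d(\sec u)\le e^{d\tan u}\qquad(0\le u<\pi/2). \tag{3}$$

## 3. Neurons with Nearly Maximal Entropy

If the neuron could see its own present output, it could obey $x_t=\sigma(2x_t)$ and choose freely among the solutions $-1,0,1$ at every step. We let it *predict* $2x_t$ from its past instead. The prediction will be accurate outside a narrow band of frequencies, and the graded outputs will adjust so as to remove that band from the signal. Building orbits from prescribed symbols in this way is in the spirit of the anti-integrable limit [8].

We first give a general criterion, and then treat the cases $w_j<0$ and $\vartheta=0$.

### 3.1 A criterion

Let $P=\sum_{j=0}^\tau P_j\zeta^j$ be a real polynomial with $P_0=2$. Take $w_j=-P_j$ and $b=0$, so that
$$z_t=2x_t-(Px)_t. \tag{4}$$
Let $k$ be the least odd integer with $k\ge2\sqrt\tau$, and put
$$\alpha=\pi k/\tau,\qquad \gamma=1/200,\qquad \Omega=\{\theta:\operatorname{dist}(\theta,\pi\mathbb Z)<2\alpha\}.$$
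Note that $\tau\alpha^2\to4\pi^2$.

**Lemma 2.** *Suppose that, for some function $U=\sum_{j\in\mathbb Z}U_j\zeta^j$ with real coefficients, the following hold on the unit circle:*

*(a) at every point, $\operatorname{Re}P\le3/2$ or $|P|\ge6$;*

*(b) $|dP/d\theta|=O(\tau^2)\max(1,|P|)$, and $U$ is $O(\tau^2)$-Lipschitz;*

*(c) $\sum|U_j|\le\gamma/2$, and $P-U=O(\tau^{-1/2})$ outside $\Omega$.*

*Then $h\ge\log3-e^{-c\sqrt\tau}$ for some constant $c>0$.*

*Proof.* Put
$$R=\frac{P}{1-P/3},\qquad R_1=\frac{U}{1-U/3},\qquad R_2=R-R_1.$$
By (a), $|3-P|\ge\frac12\max(1,|P|)$, so $|R|\le6$. By (c), the coefficients of $R_1$ have absolute sum at most $\gamma$. By (b), $R$ and $R_2$ are $O(\tau^2)$-Lipschitz. Outside $\Omega$ we have $R_2=O(\tau^{-1/2})$ and $|R|\le2\gamma$. In particular,
$$\int|R_2|^2=O(\tau^{-1/2}). \tag{5}$$

**Balanced words.** Let $q=\lfloor\gamma/(8\alpha)\rfloor$. Split each interval $(2qi,\,2q(i+1)]$ of integers into two *cells*, its odd and its even points. Let $N$ be a multiple of $2q$. Call a word $\omega\in\{-1,0,1\}^N$ *balanced* if its zero set $S$ occupies a proportion within $\gamma$ of $1/3$ in every cell of $[1,N]$. Extend $\omega$ by zero to $\mathbb Z$. Let $\Delta$ be multiplication by $1_S-\frac13$ on $[1,N]$ and by $0$ elsewhere.

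Let $\Pi$ be the orthogonal projection onto frequencies in $\Omega$, and let $Q$ average over cells. For $f$ in the range of $\Pi$,
$$\|f-Qf\|\le q\,\|(1-\zeta^2)f\|\le4q\alpha\|f\|.$$
For a balanced word $\|Q\Delta Q\|\le\gamma$, so $\|\Pi\Delta\Pi\|\le\gamma+8q\alpha\le2\gamma$. Splitting $R$ into its parts on and off $\Omega$ gives
$$\|R\Delta R\|\le36\cdot2\gamma+2\cdot6\cdot2\gamma<\tfrac12 .$$
Thus $(1-\Delta R)^{-1}=(1+\Delta R)(1-(\Delta R)^2)^{-1}$ exists and has norm at most 14.

**The orbit.** Define
$$u=(1-\Delta R)^{-1}\omega,\qquad v=Ru,\qquad x=u+v/3,\qquad G=R_2(1-\Delta R)^{-1}.$$
Then $Px=v$. The sequence $u=\omega+\Delta v$ vanishes outside $[1,N]$, and $x=\omega+1_Sv$ on $[1,N]$. Suppose that
$$|(G\omega)_t|\le\tfrac14\qquad(1\le t\le N). \tag{6}$$
Since $v=R_1u+G\omega$, the maximum $\mu$ of $|v_t|$ on $[1,N]$ satisfies $\mu\le\gamma(1+\mu)+\frac14$. Hence $\mu\le\frac12$.

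By (4), $z_t=v_t=x_t$ on $S$, and $z_t=2\omega_t-v_t$ on the rest of $[1,N]$. In both cases $x_t=\sigma(z_t)$. So $x_1,\dots,x_N$ is an orbit segment, with $x_1,\dots,x_\tau$ as initial data. Different words give segments at distance at least $\frac12$.

**Counting.** Fix a balanced zero set $S$. This fixes $G$, and (5) gives $\sum_sG_{ts}^2=O(\tau^{-1/2})$.

Conjugation by multiplication with $e^{it\varphi}$ leaves $\Delta$ unchanged and rotates $R$ and $R_2$ through the angle $\varphi$. By the Lipschitz bounds and the resolvent identity, it changes $G$ by $O(\tau^2|\varphi|)$ in norm. Therefore
$$\sum_s|e^{i(t-s)\varphi}-1|^2G_{ts}^2=O(\tau^4\varphi^2).$$
Letting $\varphi\to0$ gives $\sum_s(t-s)^2G_{ts}^2=O(\tau^4)$. By Cauchy–Schwarz, $\sum_{|s-t|>\tau^5}|G_{ts}|=o(1)$.

Now choose the nonzero letters of $\omega$ as independent fair signs. Condition (6) holds if none of the events
$$\Big|\sum_{|s-t|\le\tau^5}G_{ts}\omega_s\Big|>\tfrac15\qquad(1\le t\le N)$$
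occurs. By Hoeffding's inequality, each has probability at most $p=2e^{-c'\sqrt\tau}$, for a constant $c'>0$. Each shares signs with at most $4\tau^5$ others. Since $p\le2p(1-2p)^{4\tau^5}$, the Lovász local lemma [9] shows that none occurs with probability at least $(1-2p)^N$.

By Hoeffding's inequality again, a uniformly random word is balanced with probability at least $(1-2e^{-2\gamma^2q})^{N/q}$. Letting $N\to\infty$ yields
$$h\ge\log3+\log(1-2p)+q^{-1}\log\big(1-2e^{-2\gamma^2q}\big).$$
As $q$ is of order $\sqrt\tau$, the lemma follows. ∎

### 3.2 $w_j<0$

We use Dolph's Chebyshev window [10], with an extra factor that vanishes at the edges of the band. Put $d=\tau-2$, $\phi=\theta/2$ and $y=\cos\phi/\cos\alpha$, and define
$$P(e^{i\theta})=\kappa\,e^{i\tau\phi}(y^2-1)T_d(y),\qquad \kappa=16\cos^\tau\alpha. \tag{7}$$
This is a real polynomial of degree $\tau$ in $\zeta$, with $P_0=\kappa\,2^{d-1}(2\cos\alpha)^{-\tau}=2$. Also $\kappa\to16e^{-2\pi^2}<10^{-7}$. Let $U=P$ where $|y|\le1$, and let $U=0$ on the remaining arc $|\phi|<\alpha$.

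**Condition (a).** Where $|y|\le1$, we have $|P|\le\kappa$. For $|\phi|<\alpha$, write $y=\cosh s$, so that $|P|=\kappa\sinh^2s\,\cosh ds$. If $s\ge3\log\tau/d$, then $|P|\ge\kappa\tau\ge8$.

Otherwise $\cos\phi-\cos\alpha=O(\tau^{-2}\log^2\tau)$. The left side is at least a constant times $\alpha(\alpha-|\phi|)$, so $\tau|\phi|=\pi k+o(1)$. Since $k$ is odd, $\operatorname{Re}P\le0$ there. Thus at every point
$$\operatorname{Re}P\le\kappa\quad\text{or}\quad|P|\ge8. \tag{8}$$

**Condition (c).** For $\alpha<\phi<\pi-\alpha$, write $y=\cos\psi$ with $0<\psi<\pi$. Let $f=\sin^2\psi\;e^{id(\phi-\psi)}$ on this arc and $f=0$ elsewhere. Then $f$ is continuous and
$$U=-\tfrac\kappa2\big(\zeta f+\zeta^{d+1}\bar f\,\big).$$
Differentiating $\cos\psi=\cos\phi/\cos\alpha$ with respect to $\phi$ gives
$$0\le\psi'-1\le\psi'^2-1=\tan^2\alpha/\sin^2\psi.$$
Hence $|df/d\phi|\le2\sec\alpha+d\tan^2\alpha<42$. By Cauchy–Schwarz and Parseval, $\sum|f_j|\le1+2\sup|df/d\theta|\le43$. So $\sum|U_j|\le43\kappa<\gamma/2$. Outside $\Omega$ we have $P=U$.

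**Condition (b).** The formula for $U$ shows that it is $O(\tau)$-Lipschitz. The bound on $dP/d\theta$ follows by differentiating (7) and using, for real $y$,
$$|T_d'(y)|\le d^2\max(1,|T_d(y)|),\qquad |T_d(y)|\le2+d^2\,|(y^2-1)T_d(y)|.$$
For the second inequality, when $|y|=\cosh s$, consider $s\le1/d$ and $s>1/d$ separately.

**Signs of the weights.** Put $\beta=\sin^2\alpha$. Then (7) reads $P=2\big((1-\zeta)^2+4\beta\zeta\big)Z$, where
$$Z=2\cos^d\!\alpha\;e^{id\phi}\,T_d(y)=\operatorname{tr}\begin{pmatrix}1&\zeta\sin\alpha\\ \sin\alpha&\zeta\end{pmatrix}^{d}.$$
The trace counts subsets of a $d$-cycle, giving weight $\zeta^j\beta^i$ to a subset of $j$ points forming $i$ arcs. Hence $Z_0=Z_d=1$ and
$$Z_j=\sum_{i\ge1}\frac di\binom{j-1}{i-1}\binom{d-j-1}{i-1}\beta^i\qquad(0<j<d).$$
With $D_j=Z_{j+1}-2Z_j+Z_{j-1}$, we have $P_{j+1}=2(D_j+4\beta Z_j)$.

Let $2\le j\le d-2$. Denote the two binomial coefficients by $p,r$, and those with lower index $i-2$ by $p',r'$. By Pascal's rule, the corresponding products at $j+1$ and $j-1$ add up to at least
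$$(p+p')(r-r')+(p-p')(r+r')=2pr-2p'r'.$$
Summing over $i$ gives $D_j\ge-2\beta Z_j$, so $P_{j+1}>0$.

Further, $D_0=d\beta-2$ and $D_1=1+d\beta\big((d-3)\beta/2-1\big)$ are positive, because $d\beta\to4\pi^2$. The symmetry $P_j=P_{\tau-j}$ covers the remaining coefficients. All weights are therefore negative, and (3) gives
$$\sum|w_j|<P(1)\le T_d(\sec\alpha)\le e^{7\sqrt\tau}.$$

### 3.3 $\vartheta=0$

With $P$ and $U$ as in Section 3.2, take
$$\tilde P(\zeta)=P(-\zeta)+\frac{1-P(-1)}{\tau}\sum_{j=1}^\tau\zeta^j,\qquad\tilde U(\zeta)=U(-\zeta).$$
The added term has modulus at most $1+\kappa$ and derivative $O(\tau)$. Outside $\Omega$ it is $O(1/(\tau\alpha))=O(\tau^{-1/2})$. In view of (8), conditions (a)–(c) hold for $\tilde P$ and $\tilde U$.

Since $\tilde P(0)=2$ and $\tilde P(1)=1$, the weights add up to 1. By (1), $b=0$ now means $\vartheta=0$. The total absolute weight is at most $e^{8\sqrt\tau}$.

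To respect a given bound $W\ge\tau$, apply either construction with $\min(\tau,\lfloor(\log W/8)^2\rfloor)$ delays and append zero weights. This proves the right-hand inequality in (2), under either restriction.

## 4. Limits Imposed by Memory and Synaptic Strength

Put $L=2000\Lambda$, so that $2000\log\tau\le L\le2000\sqrt\tau$. Suppose that a neuron with $\sum|w_j|\le W$ has
$$h\ge\log3-e^{-14L}. \tag{9}$$
We derive a contradiction for large $\tau$, which proves the left-hand inequality in (2).

Write $m_0=-1$ and $m_j=w_j$ for $1\le j\le\tau$. We will show that $\sum m_j\zeta^j$, suitably scaled, is bounded and has positive mean real part outside a set of measure $3/L$. Its value at the origin is negative, so it must be enormous on that set. This requires both a high degree and large coefficients.

### 4.1 A norm for linear responses

For a finitely supported real sequence $a$, let
$$\|a\|_*=\sup\Big\{\sum a_jf_j:\ |f_j|\le1,\ \sum f_j^2\le L\Big\}.$$
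Norms of this kind govern the tails of random signed sums [11]. We have $\|a\|_2\le\|a\|_*\le\|a\|_1$. The norm is unchanged by reindexing, and does not increase when entries are reduced in modulus.

**Lemma 3.** *(i) $|\sum a_j\zeta^j|\le\|a\|_*$ outside a set of measure at most $1/L$.*

*(ii) If the $\epsilon_j$ are independent fair signs and $Y=(\sum a_j\epsilon_j-1)_+$, then $\|a\|_*\le1+(e^L\|a\|_1\,\mathbb EY)^{1/2}$.*

*Proof.* (i) Write $\hat a=\sum a_j\zeta^j$. Suppose that $|\hat a|>\|a\|_*$ on a set $\mathcal E$ of measure $\mu\ge1/L$, and put
$$f_j=\mu^{-1}\operatorname{Re}\int_{\mathcal E}\zeta^j\,\overline{\hat a}/|\hat a|.$$
Then $|f_j|\le1$, and $\sum f_j^2\le1/\mu\le L$ by Parseval. But $\sum a_jf_j=\mu^{-1}\int_{\mathcal E}|\hat a|>\|a\|_*$, a contradiction.

(ii) For $f$ as in the definition of the norm, the density $\prod(1+f_j\epsilon_j)$ gives $\epsilon_j$ the mean $f_j$ and has second moment at most $e^L$. By Cauchy–Schwarz, $\sum a_jf_j-1\le(e^L\,\mathbb EY^2)^{1/2}$. Finally, $Y\le\|a\|_1$. ∎

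### 4.2 Response to a random word

Let $N=\lceil e^{7L}\rceil$ and $\eta=4Ne^{-14L}\le8e^{-7L}$. By (9) and Lemma 1, at most a fraction $\eta/4$ of all words lies outside $\mathcal L_N$. We can therefore fix a zero set $S\subset[1,N]$ with two properties:

- at most a fraction $\eta/2$ of the words with zero set $S$ lies outside $\mathcal L_N$;
- $S$ has density within $\tau^{-1/8}$ of $1/3$ in every subinterval of length at least $\tau$.

Indeed, for the zero set of a random word, the first property has probability at least $1/2$. The second fails with probability at most $2N^2e^{-2\tau^{3/4}}=o(1)$.

Let $\epsilon$ be a uniformly random word with zero set $S$. Let $\mathcal A$ be the event that both $\epsilon$ and $-\epsilon$ lie in $\mathcal L_N$, so that $\Pr(\mathcal A^c)\le\eta$. Choose one orbit segment for each word of $\mathcal L_N$. From now on, $x=x(\epsilon)$ denotes half the difference of the segments for $\epsilon$ and $-\epsilon$ on $\mathcal A$, and zero off $\mathcal A$. Put
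$$r_t=\sum_{j=0}^\tau m_jx_{t-j}\qquad(1\le t\le N).$$
Both $x$ and $r$ are odd functions of $\epsilon$, and $|x_t|\le1$. The bias cancels in the difference, so (1) gives
$$r_t=0\quad(t\in S),\qquad\quad x_t=1_{\mathcal A}\,\epsilon_t,\ \ \epsilon_tr_t\ge0\quad(t\in[1,N]\setminus S). \tag{10}$$

Nothing is yet known about the size of $r_t$, so we normalize it. Set
$$g=e^{-\tau}\|m\|_1,\qquad\lambda_t=g+\mathbb E|r_t|,\qquad y_t=\begin{cases}x_t,&t\in S,\\ r_t/\lambda_t,&t\notin S.\end{cases}$$
Then $\mathbb Ey_t=0$, $\mathbb E|y_t|\le1$ and $|y_t|\le e^\tau$. Define the *response matrix* $\Gamma_{st}=\mathbb E[y_s\epsilon_t]$. Its entries have modulus at most 1.

**Lemma 4.** *There is an interval $B\subset[1,N]$ of length $\ell=\tau^8$ such that, for every $s\in B$,*
$$\big\|(\Gamma_{st})_{t\in B\setminus\{s\}}\big\|_*\le1+o(1).$$

*Proof.* We first remove the dependence on initial data. By (10), on $\mathcal A$ the vector $y$ is a linear function of $\epsilon$ plus $Ju$, where $u=(x_{1-\tau},\dots,x_0)$ and $J$ is a fixed matrix. Among the bases of the row space of $J$ consisting of rows of $J$, choose one of maximal volume. Call its index set $\mathcal T$, so that $|\mathcal T|\le\tau$. By Cramer's rule, row $s$ is a combination of these rows with coefficients $|c_{sa}|\le1$. Hence, for suitable vectors $K_s$ vanishing on $S$,
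$$y_s=1_{\mathcal A}\langle K_s,\epsilon\rangle+\sum_{a\in\mathcal T}c_{sa}y_a. \tag{11}$$
Khintchine's inequality gives
$$\|K_s\|_2/\sqrt3\le\mathbb E|\langle K_s,\epsilon\rangle|\le1+\tau+\sqrt\eta\,\|K_s\|_2.$$
So $\|K_s\|_2\le4\tau$, and dropping $1_{\mathcal A}$ from (11) causes a mean absolute error of at most $4\tau\sqrt\eta$.

Next we find an interval that has almost no influence on the $y_a$. Take $k=\lfloor N/\ell\rfloor$ disjoint intervals $B$ of length $\ell$. Let $\mathbb E_B$ denote conditional expectation given the letters in $B$. For $a\in\mathcal T$, consider the probability densities
$$p^\pm=\frac{1+(y_a)_\pm}{1+\frac12\mathbb E|y_a|}.$$
They are bounded by $1+e^\tau$, so their relative entropies are at most $2\tau$. Relative entropy with respect to a product measure is superadditive over disjoint sets of coordinates. Together with Pinsker's inequality, this gives
$$\sum_B\big(\mathbb E|\mathbb E_Bp^\pm-1|\big)^2\le4\tau.$$
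(The same device underlies the entropic proof of Chang's inequality [12].)

Since $y_a=(1+\frac12\mathbb E|y_a|)(p^+-p^-)$, the average of $\mathbb E|\mathbb E_By_a|$ over the intervals is at most $6\sqrt{\tau/k}$. Choose $B$ with $\sum_{a\in\mathcal T}\mathbb E|\mathbb E_By_a|\le6\tau\sqrt{\tau/k}$. By (11), for every $s$,
$$\mathbb E\Big|\mathbb E_By_s-\sum_{t\in B}K_{st}\epsilon_t\Big|\le\delta:=6\tau\sqrt{\tau/k}+4\tau\sqrt\eta.$$
In particular $|\Gamma_{st}-K_{st}|\le\delta$ for $t\in B$. Since $e^{L/2}\ge\tau^{1000}$, it follows that
$$\mathbb E\Big|\mathbb E_By_s-\sum_{t\in B}\Gamma_{st}\epsilon_t\Big|\le(\ell+1)\delta\le e^{-3L}. \tag{12}$$

Fix $s\in B$ and write $\Sigma=\sum_{t\in B\setminus\{s\}}\Gamma_{st}\epsilon_t$. If $s\in S$, then $|\mathbb E_By_s|\le1$, so (12) gives $\mathbb E(\Sigma-1)_+\le e^{-3L}$. If $s\notin S$, then $\epsilon_s\mathbb E_By_s\ge0$ and $\Gamma_{ss}\le1$. So (12) gives the same bound for $-\epsilon_s\Sigma$, which has the same distribution as $\Sigma$. In both cases, Lemma 3(ii) bounds the norm of the row by $1+\sqrt\ell\,e^{-L}$. ∎

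### 4.3 Averaging over time

Put $n=\tau^4$. For an interval $I$, let $I^+$ be $I$ extended by $n$ on both sides. Start from a central subinterval of $B$ of length $\tau^5$ and extend it $\tau^3$ times. All the resulting intervals lie in $B$.

Since $g\le\lambda_t\le(1+e^\tau)g$, the sum of the $\lambda_t$ grows in total by a factor of at most $\ell(1+e^\tau)$. It therefore cannot grow by a factor exceeding $1+1/\tau$ at every extension. We obtain an interval $I$ with $|I|\ge\tau^5$, $I^+\subset B$ and
$$|I^+|=(1+o(1))|I|,\qquad\sum_{t\in I^+}\lambda_t=(1+o(1))\sum_{t\in I}\lambda_t. \tag{13}$$

Let $\lambda$ be the mean of $\lambda_t$ over $I$. For $|j|\le n$, define
$$\xi_j=\frac1{|I|}\sum_{t\in I}\mathbb E[x_{t+j}\epsilon_t],\qquad\nu_j=\frac1{\lambda|I|}\sum_{t\in I}\mathbb E[r_{t+j}\epsilon_t].$$
By the definition of $r$,
$$\lambda\nu_j=\sum_{i=0}^\tau m_i\xi_{j-i}\qquad(\tau-n\le j\le n). \tag{14}$$
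We claim that
$$\xi_0=\tfrac23+o(1),\quad\|(\xi_j)_{j\ne0}\|_*\le\tfrac13+o(1),\qquad\nu_0=1-\frac g\lambda,\quad\|(\nu_j)_{j\ne0}\|_*\le1+o(1). \tag{15}$$

The values at $j=0$ follow from (10) and the density of $S$. For the norms, group the terms according to $s=t+j\in I^+$, and use Lemma 4.

In $|I|\xi$, each $s\in S$ contributes part of a reflected row of $\Gamma$, of norm at most $1+o(1)$. There are $(\frac13+o(1))|I|$ such $s$. Each $s\notin S$ contributes at most $2n$ entries $\mathbb E[1_{\mathcal A}\epsilon_s\epsilon_t]$ of modulus at most $\eta$, so its contribution has norm $o(1)$.

In $\lambda|I|\nu$, each $s\notin S$ contributes $\lambda_s$ times part of a reflected row of $\Gamma$, and each $s\in S$ contributes nothing. Now (13) gives (15).

The essential point in (15) is that $\xi_0$ dominates the rest of $\xi$. This happens because only one of the three letters is graded.

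### 4.4 The frequency response

Define
$$M=\frac1\lambda\sum_jm_j\zeta^j,\qquad\Xi=\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)\xi_j\zeta^j,\qquad V=\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)\nu_j\zeta^j.$$

**$M\Xi$ is close to $V$.** For $0\le t<n$, put
$$\Phi_t=\frac{M\sum_{s=0}^{n-1}\xi_{s-t}\zeta^s-\sum_{s=0}^{n-1}\nu_{s-t}\zeta^s}{\max(1,|M|)}.$$
By (15), each $\Phi_t$ has $L^2$ norm at most 3. By (14), its numerator contains only the powers $\zeta^s$ with $0\le s<\tau$ or $n\le s<n+\tau$. So all the $\Phi_t$ lie in one space of dimension $2\tau$. Expand them as $\Phi_t=\sum_ae_{at}\varphi_a$ in an orthonormal basis of that space. Then
$$\int\frac{|M\Xi-V|}{\max(1,|M|)}=\int\Big|\frac1n\sum_t\zeta^{-t}\Phi_t\Big|\le\frac1n\sum_a\Big(\sum_t|e_{at}|^2\Big)^{1/2}\le3\sqrt{\frac{2\tau}n}.$$
The integrand thus exceeds $\tau^{-1/2}$ only on a set of measure $O(1/\tau)$, which is less than $1/L$.

Combining this with (15) and Lemma 3(i), we find a set $\mathcal E$ of measure at most $3/L$ outside which
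$$|\Xi-\tfrac23|\le\tfrac13+o(1),\qquad|V|\le2+o(1),\qquad|M\Xi-V|\le\tau^{-1/2}\max(1,|M|).$$
Inversion maps the disc with diameter $[\frac13,1]$ onto the disc with diameter $[1,3]$. So, outside $\mathcal E$,
$$|M|\le7,\qquad M=V/\Xi+o(1),\qquad|1/\Xi-2|\le1+o(1). \tag{16}$$

**$M$ has positive mean real part outside $\mathcal E$.** We use the sharp Remez inequality of Tikhonov and Yuditskii [13, Theorem 1.2]. It states that a polynomial of degree at most $\tau$, bounded by 1 on the unit circle outside a set of arc length $s<2\pi$, is bounded by $T_\tau(\sec(s/4))$ on the whole circle. With $s=6\pi/L$, (3) and (16) give
$$\sup|M|\le7e^{5\tau/L}. \tag{17}$$
Hence $g/\lambda\le7(\tau+1)e^{5\tau/L-\tau}=o(1)$. By (15), $\int V=1-o(1)$ and $\int|V|^2\le2+o(1)$. In particular, $\int_{\mathcal E}|V|=o(1)$. It follows from (16) that
$$\int_{\mathcal E^c}\operatorname{Re}M\ \ge\ \int_{\mathcal E^c}\big(2\operatorname{Re}V-|V|\big)-o(1)\ \ge\ 2-\sqrt2-o(1)\ >\ \tfrac12. \tag{18}$$

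**The contradiction.** We apply Jensen's inequality to the polynomial $1-M/100$, as in Bode's sensitivity integral [14]. Its logarithm at the origin is $a=\log(1+1/(100\lambda))>0$. Outside $\mathcal E$ we use $\log|1-u|\le-\operatorname{Re}u+|u|^2/2$, together with (16) and (18). Since $-\frac1{200}+\frac{49}{20000}<-\frac1{400}$, we obtain
$$0<a\le\int\log\Big|1-\frac M{100}\Big|\le-\frac1{400}+\frac3L\log\Big(1+\frac{\sup|M|}{100}\Big). \tag{19}$$

If $L=2000\sqrt\tau$, then (17) bounds the last term by $15/2000^2+o(1)$. This contradicts (19).

If $L=2000\log W$, we use $\sup|M|\le(1+W)/\lambda$ instead. The last logarithm in (19) is then at most $\log(1+W)+a$, so
$$\Big(1-\frac3L\Big)a\le-\frac1{400}+\frac3{2000}+o(1)<0.$$
This is again a contradiction, and the theorem is proved. ∎

## 5. Comparison with Large Networks

Neurons without delays cannot approach $\log3$ each, however many of them are connected. The proof tracks the dimension of the image, as in the counting of linear regions by Serra, Tjandraatmadja and Ramalingam [15].

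**Proposition.** *A network $\mathbf X_{t+1}=F(\mathbf W\mathbf X_t-\boldsymbol\vartheta)$ of $n$ neurons, with arbitrary weights and thresholds, has $h\le\frac32n\log2$.*

*Proof.* Letters now lie in $\{-1,0,1\}^n$, and Lemma 1 holds with the same proof. Each letter selects an affine branch of the map, whose rank is at most the number of zeros in the letter. After a given word, the state lies in the image of $\mathbb R^n$ under the corresponding branches. The dimension $d$ of this affine space never increases as the word grows, so it drops at most $n$ times.

A next letter that preserves $d$ has at least $d$ zeros. There are at most $\sum_{j\ge d}2^{n-j}\binom nj\le2^{2n-d}$ such letters.

The next letter is also determined by the position of the state relative to $n$ pairs of parallel hyperplanes. Choose one state for each possible letter, and move each pair slightly inward. The chosen states then lie in distinct open regions of the $d$-dimensional space. The largest number of regions satisfies $r(n,d)\le r(n-1,d)+2r(n-1,d-1)$, so it is at most $\sum_{j\le d}2^j\binom nj\le2^{n+d}$.

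The smaller of the two bounds is at most $2^{3n/2}$. Allowing for the times and letters at which the dimension drops, we get $|\mathcal L_N|\le(N+1)^n\,3^{n^2}\,2^{3nN/2}$. ∎

A delay-free network thus produces at most $1.5$ bits per neuron per step. One inhibitory neuron with enough delays can produce nearly $\log_23\approx1.585$ bits.

## 6. Discussion and Future Work

The two halves of the theorem rest on the same extremal object. Dolph's polynomial, from which the weights (7) are built, is exactly the polynomial that gives equality in the Remez inequality. In both arguments the scale $\sqrt\tau$ comes from a band of width about $\tau^{-1/2}$, on which a polynomial of degree $\tau$ can grow to $\exp(\Theta(\sqrt\tau))$. A similar square-root law governs the Littlewood-type problems of Borwein, Erdélyi and Kós [16].

We have not tried to optimize the constants, and the $\tau_0$ supplied by the proofs is very large. It is open whether $\tau^{-1/2}\log(\log3-H(\tau,\infty))$ converges. The range $W<\tau$ is also not covered by the theorem.

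The orbits of Section 3 are selected by their initial data, like those on the fractal invariant sets in [1]. We have not shown that typical initial data produce chaos. It would be interesting to know whether an invariant measure describing a positive-volume set of initial data can have entropy arbitrarily close to $\log3$, or whether such chaos has a strictly smaller limit.
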